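\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cl}{\mathcal{C}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\mean}{mean}

\title{\LARGE \bf Minimax Accuracy of Quantized Optimization by Deterministic Anonymous Agents under Bandwidth Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed optimization by deterministic anonymous agents that broadcast $b$-bit messages. Malicious agents may block any undirected links for any length of time, provided that the links that work infinitely often connect the network. They may also falsify a bounded total number of messages. We determine the best worst-case accuracy in large networks. Given upper bounds on the network size and on the number of false messages, our algorithm reaches agreement in finite time on the best of any $2^b$ prescribed points, up to an arbitrarily small tolerance. For $1$-Lipschitz convex costs its error is, up to that tolerance, at most the covering radius of the feasible set by $2^b$ balls. No algorithm improves on this by more than $O(1/n)$ with $n$ agents. Without a bound on the network size, no finite number of bits gives a better guarantee than not communicating at all, even with unlimited memory and a common clock. Our bound on the convergence time is exponential.
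\end{abstract}

\section{Introduction}
Many tasks in sensor networks and distributed learning require $n$ agents to solve
\begin{equation}\label{eq:problem}
\min_{x\in\X} F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is private to agent $i$. Emiola and Enyioha \cite{EE} consider this problem when malicious agents both inject false values and hog the bandwidth, so that the others must use $b$-bit messages. For strongly convex costs they state a convergence radius whose quantization term is $\sqrt6\,\ell/2^b$, where $\ell$ is the range of the quantizer. They observe that even one bit is useful, and they ask about costs that are not strongly convex.

In \cite{EE}, hogging only lowers $b$. An attacker who controls the bandwidth can do more: it can decide which links work at which times, after seeing the states of the agents. We ask what $b$ bits are worth against such an attacker. In particular, is an error of order $\ell/2^b$, independent of the network, still possible?

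Earlier guarantees do not answer this question. With real-valued messages, consensus survives arbitrarily long outages of undirected links \cite{Moreau}. With quantized messages, the error bounds of \cite{NOOT1,NOOT2} grow with $n$ and with the length of the outages. Methods that converge exactly with few bits keep a separate decoder for each neighbor, and assume a fixed graph or bounded outages \cite{LFXZ,Ternary}. The denial-of-service model of \cite{FI} limits the frequency and duration of the attack. Work on anonymous one-bit broadcasts \cite{BDV,OneBit} is set in networks that are connected in every round, and the one-bit protocols of \cite{Amir} use randomly scheduled interactions. On fixed graphs, Hendrickx, Olshevsky and Tsitsiklis \cite{HOT} compute quantized averages with no knowledge of $n$. They leave time-varying graphs open.

\subsection{Contributions}
Our results concern deterministic anonymous agents and undirected links whose outages have no bound on their length. Let $\rho_M$ be the covering radius of $\X$ by $M$ balls.
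\begin{itemize}
\item Given a bound $N$ on $n$ and a bound on the total number of false messages, the agents can agree in finite time on the best of any $2^b$ points, to any tolerance (Theorem~\ref{thm:upper}). This needs no convexity.
\item For $1$-Lipschitz convex costs, the minimax error tends to exactly $\rho_{2^b}$ as $N\to\infty$ (Theorem~\ref{thm:lower}). On an interval of length $\ell$ this is $\ell/2^{b+1}$, the error made by quantizing the true solution once.
\item If one algorithm must serve all $n$, the minimax error is $\rho_1$ for every $b$, even without false messages (Theorem~\ref{thm:size}). This is the error of always answering with the center of $\X$.
\end{itemize}
Our attacker has more control of the links than that of \cite{EE}, but it cannot lie forever. Section~\ref{sec:attack} explains why some such limit is needed. Our time bound is exponential, so Theorem~\ref{thm:upper} identifies the attainable accuracy and is not a practical method.

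The algorithm builds on the sum-preserving update of \cite{FCFZ}, which is also used in \cite{EE}. Random dither \cite{ACR} and hysteresis \cite{CDF} are known ways of modifying the quantizer. The new ingredient is a deterministic dither under which no schedule of links can keep $N$ agents exchanging different messages forever. Its multiscale form is similar in spirit to the bracket words of \cite{CV}. The lower bounds use indistinguishability arguments in the tradition of \cite{Angluin,HOT}. Lemma~\ref{lem:list} extends the familiar fact that integer load balancing can stall on a staircase of loads; see, e.g., \cite{GMPS}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:main} proves the three theorems, and Section~\ref{sec:end} concludes. Two lemmas are proved in the Appendix.

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean. For a compact set $Z$, $\rad Z$ is the radius of the smallest ball containing $Z$. The center of that ball lies in the convex hull of $Z$. The \emph{oscillation} of a finite sequence is its maximum minus its minimum.

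\section{Problem Formulation}\label{sec:model}
The set $\X\subset\R^p$ is compact and convex, with diameter $D$. There are $n$ non-malicious agents. In each round $k=0,1,\dots$, agent $i$ holds an estimate $x_i(k)\in\X$ and broadcasts a \emph{letter} from $\{1,\dots,M\}$, where $M=2^b\ge2$. It then receives the multiset of letters sent by its neighbors in an undirected graph $G_k$. It does not learn who sent them.

An \emph{algorithm} is a deterministic rule, common to all agents, that computes the estimate and the letter from $f_i$, the round number and the multisets received so far. We place no limit on memory or computation.

We treat two classes of problems.
\begin{itemize}
\item[(C)] Each $f_i$ is convex and $1$-Lipschitz on $\X$, and $\err(x)=F(x)-\min_\X F$.
\item[(Q)] Each $f_i(x)=\frac12\|x-z_i\|^2$ with $z_i\in\X$, and $\err(x)=\|x-x^*\|$, where $x^*$ solves \eqref{eq:problem}.
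\end{itemize}
The error of an execution is $\limsup_k\max_i\err(x_i(k))$. The \emph{worst-case error} of an algorithm is the supremum of this quantity over costs, attacks and the allowed values of $n$.

\subsection{The Quantizer}
A \emph{codebook} is a list $c_1,\dots,c_M\in\X$. The covering radius is
\[
\rho_M=\min_{c_1,\dots,c_M\in\X}\ \max_{x\in\X}\ \min_a\|x-c_a\|.
\]
Thus $\rho_1=\rad\X$. For an interval of length $\ell$, the uniform quantizer attains $\rho_M=\ell/2^{b+1}$.

\subsection{Attack Model}\label{sec:attack}
The malicious agents know the algorithm, the costs and all states. They choose the graphs $G_k$, and they may corrupt what is received. One \emph{corruption} alters, erases or inserts one letter at one receiver. A link is \emph{recurrent} if it belongs to infinitely many $G_k$.

\begin{assumption}\label{as:conn}
The recurrent links form a connected graph on the $n$ agents.
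\end{assumption}

\begin{assumption}\label{as:lies}
There are at most $E$ corruptions in total.
\end{assumption}

An execution that satisfies both assumptions is \emph{admissible}. Neither can simply be dropped. Without the first, the attacker can isolate an agent. Without the second, it can replace everything an agent hears. In both cases the agent learns nothing about the other costs.

\section{Distributed Algorithm with Quantization and Attack}\label{sec:alg}
The algorithm uses the following dither. Informally, $N$ walkers who only move forward on its graph cannot keep their total height nearly constant for long.

\begin{lemma}\label{lem:dither}
For every $N\ge2$ there are $H>0$, an integer $C$ and a $C$-periodic function $h:\mathbb Z\to[0,H]$ with $h(0)=0$ and $|h(t+1)-h(t)|\le\frac12$, such that the following holds. Take at most $N$ integer counters $t_i$ with arbitrary initial values. Along any sequence of $C$ steps, each adding $1$ to one counter, the oscillation of $\sum_ih(t_i)$ exceeds $3N^2$. Moreover, $\log H$ and $\log C$ are $O(N^2\log N)$.
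\end{lemma}
\begin{proof}
See Appendix~\ref{app:dither}.
\end{proof}

Fix a codebook and a tolerance $\delta>0$, and set $\alpha=\delta/(H+2E)$. For each letter $a\ge2$, agent $i$ stores an integer $y_i(a)$ and a counter $t_i(a)$ modulo $C$. Both are initially zero. Its scores are $v_i(1)=f_i(c_1)$ and
\begin{equation}\label{eq:score}
v_i(a)=f_i(c_a)+\alpha\big(y_i(a)-h(t_i(a))\big),\qquad a\ge2.
\end{equation}

\smallskip\noindent\textbf{Algorithm 1.} In each round, agent $i$ does the following.
\begin{enumerate}
\item It broadcasts the smallest letter $q_i$ that minimizes $v_i$. Its estimate is $c_{q_i}$.
\item For each received letter $r<q_i$, it adds $1$ to $y_i(q_i)$. For each received letter $r>q_i$, it subtracts $1$ from $y_i(r)$.
\item It adds $1$ to $t_i(a)$ for each $a$ such that $y_i(a)$ changed in this round.
\end{enumerate}
\smallskip

To compare this with the usual update, take class (Q), $p=b=1$ and $c_1<c_2$. The variable $\xi_i=z_i-\alpha y_i(2)/(c_2-c_1)$ then obeys
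\[
\xi_i\leftarrow\xi_i+\frac{\alpha}{(c_2-c_1)^2}\sum_j(c_{q_j}-c_{q_i}),
\]
where $j$ ranges over the current neighbors. This is the mixing step of \cite{FCFZ,EE}, with the threshold of the quantizer shifted by the dither. With a fixed threshold, two agents on opposite sides of it can trade places forever. With the dither, an agent that keeps disagreeing must track $h$. Since $\sum_i\xi_i$ is conserved, Lemma~\ref{lem:dither} prevents this from continuing.

\section{Main Results}\label{sec:main}

\subsection{Agreement on the Best Codeword}

\begin{theorem}\label{thm:upper}
Let $n\le N$, let the costs be arbitrary real functions, and let Assumptions~\ref{as:conn} and~\ref{as:lies} hold. Under Algorithm~1, after finitely many rounds all agents permanently send the same letter $a^*$, and
\[
F(c_{a^*})\le\min_aF(c_a)+\delta .
\]
Suppose $|f_i(c_a)-f_i(c_1)|\le\Lambda$ for all $i,a$, and put
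\[
W=\lceil2\Lambda/\alpha\rceil+2M(N+E),\qquad \Gamma=(2NW+1)C.
\]
Then states change in fewer than $(E+1)\Gamma^{M-1}$ rounds, and the variables $y_i,t_i$ occupy $O(M\log(\Gamma+H))$ bits.
\end{theorem}

\begin{proof}
Say that agent $i$ \emph{touches} $a$ in a round if $y_i(a)$ changes. Define
\[
u_i(a)=\frac{v_i(a)-v_i(1)}{\alpha},\qquad
w_i(a)=u_i(a)-\min_{r<a}u_i(r).
\]
If $y_i(a)$ increases, then $q_i=a$, so $w_i(a)<0$. If $y_i(a)$ decreases, then $q_i<a$, so $w_i(a)\ge0$. The dither changes by at most $\frac12$. Hence a touch raises $u_i(a)$ when $w_i(a)<0$ and lowers it when $w_i(a)\ge0$. The size of the step is at least $\frac12$ and at most $N+E$. In a round without corruption it is at most $N$.

We have $u_i(1)=0$, and initially $|u_i(a)|\le\Lambda/\alpha$. Induction on $a$ gives $|u_i(a)|\le\Lambda/\alpha+(a-1)(N+E)$ at all times. Therefore $|w_i(a)|\le W$ and $|y_i(a)|\le W+H$, which proves the memory bound.

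\emph{One letter.} Fix $a\ge2$. Consider an interval of rounds with no corruption, in which no letter below $a$ is touched. In this interval $\min_{r<a}u_i(r)$ is constant for every $i$. A link between the letter $a$ and a smaller letter adds $1$ to $y(a)$ at one end and subtracts $1$ at the other. No other link affects $y(a)$. So $\sum_iy_i(a)$ is constant, and by \eqref{eq:score}
\begin{equation}\label{eq:cons}
\sum_ih(t_i(a))+\sum_iw_i(a)\ \text{ is constant.}
\end{equation}

Call a touch \emph{far} if $|w_i(a)|>N$ just before it. A far touch reduces $|w_i(a)|$ by at least $\frac12$. Once $|w_i(a)|\le N$, this remains true throughout the interval. So at most $2NW$ rounds contain a far touch. They cut the interval into at most $2NW+1$ pieces.

Within a piece, each $w_i(a)$ is constant or stays in $[-N,N]$. By \eqref{eq:cons}, the values of $\sum_ih(t_i(a))$ between rounds have oscillation at most $2N^2$. If the counter increments of each round are performed one at a time, the oscillation is at most $2N^2+N\le3N^2$. By Lemma~\ref{lem:dither}, the piece contains fewer than $C$ increments. The number of rounds of the interval in which $a$ is touched is thus at most
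\[
2NW+(2NW+1)(C-1)=\Gamma-1 .
\]

\emph{All letters.} Let $R_a$ count the rounds that contain a corruption or a touch of a letter at most $a$. Letter $1$ is never touched, so $R_1\le E$. The rounds counted by $R_{a-1}$ cut time into at most $R_{a-1}+1$ intervals of the kind just considered. Hence $R_a+1\le(R_{a-1}+1)\Gamma$, and $R_M<(E+1)\Gamma^{M-1}$.

After the last of these rounds, the letters are constant and every working link joins equal letters. By Assumption~\ref{as:conn}, all agents then send one letter $a^*$.

\emph{Accuracy.} Let $Y(a)=\sum_iy_i(a)$ and $Y(1)=0$. Only corruptions change $Y$, each by at most $2$ in the $\ell_1$ norm. Summing the inequalities $v_i(a^*)\le v_i(a)$ over $i$ gives
\[
nF(c_{a^*})\le nF(c_a)+\alpha(2E+nH)\le nF(c_a)+n\delta .
\]
\end{proof}

Suppose there is no corruption and the union of the graphs over every $B$ consecutive rounds is connected. Then some state changes in every such window until all letters agree. Agreement therefore takes at most $B(E+1)\Gamma^{M-1}$ rounds, although the agents do not know $B$.

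\subsection{The Minimax Error}
For $z\in\X$, let $f^z(x)=\|x-z\|$ in class (C) and $f^z(x)=\frac12\|x-z\|^2$ in class (Q). We call $z$ the \emph{center} of an agent with this cost. Suppose all agents have such costs, and a fraction at least $1-\eta$ have center $z$. Then
\begin{equation}\label{eq:err}
\err(x)\ge\|x-z\|-2\eta D\qquad\text{for all }x\in\X .
\end{equation}
Indeed, $F(x)-F(z)\ge(1-2\eta)\|x-z\|$ in class (C), and $\|x^*-z\|\le\eta D$ in class (Q).

Both lower bounds use only executions without corruption in which every $G_k$ is a perfect matching. The \emph{record} of an agent consists of its center and the letters $r_0,r_1,\dots$ that it receives. The record determines the letters $s_0,s_1,\dots$ that it sends, and also its estimates. The \emph{echo record} $\omega_z$ has center $z$ and $r_k=s_k$ for all $k$.

\begin{lemma}\label{lem:same}
Let $Z\subset\X$ be finite. Suppose that one record occurs, for each $z\in Z$, in an admissible execution where a fraction at least $1-\eta$ of the agents have center $z$. Then one of these executions has error at least $\rad Z-2\eta D$.
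\end{lemma}
\begin{proof}
In each round, the estimate of this record is at distance at least $\rad Z$ from some $z\in Z$. One $z$ has this property infinitely often. Apply \eqref{eq:err}.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider class (C) or (Q), and let $n\ge2p+2$ be even. Every algorithm with $M$ letters, even one designed for this $n$, has worst-case error at least $\rho_M-4pD/n$. This holds with no corruption and with all links taken from a fixed ring.

Consequently, for $N\ge2p+2$ and any finite $E$, the infimum $\mathcal E_N$ of the worst-case error over algorithms for $n\le N$ satisfies
\[
\rho_M-\frac{4pD}{N-1}\le\mathcal E_N\le\rho_M .
\]
\end{theorem}

\begin{proof}
Let $\gamma>0$ and let $Z_0\subset\X$ be a finite $\gamma$-net of $\X$. In each round, the letters sent by the echo records partition $Z_0$ into at most $M$ parts. Some partition occurs infinitely often. One of its parts has radius at least $\rho_M-\gamma$, since otherwise $M$ balls of radius less than $\rho_M$ would cover $\X$. By Helly's theorem, this part has a subset $Z$ with the same radius and at most $p+1$ points. The records $\omega_z$, $z\in Z$, all send the same letter in infinitely many rounds.

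Fix $z\in Z$. Place the agents on a ring and group them into pairs $\{2j-1,2j\}$. Assign each center in $Z\setminus\{z\}$ to one pair, and assign the center $z$ to all remaining pairs. In every second one of the rounds just found, the attacker opens the links $\{2j,2j+1\}$, with indices modulo $n$. In all other rounds it opens the links $\{2j-1,2j\}$.

By induction on the round, every agent receives the letter that it sends. So every agent has an echo record. All links of the ring are recurrent. For a fixed $z_0\in Z$, the record $\omega_{z_0}$ occurs whichever $z$ is chosen. Lemma~\ref{lem:same} with $\eta=2p/n$ gives error at least $\rho_M-\gamma-4pD/n$. Let $\gamma\to0$. The largest even $n\le N$ gives the lower bound on $\mathcal E_N$.

For the upper bound, run Algorithm~1 with an optimal codebook. Some codeword is within $\rho_M$ of a minimizer. By Theorem~\ref{thm:upper}, the error is at most $\rho_M+\delta$ in class (C) and at most $(\rho_M^2+2\delta)^{1/2}$ in class (Q). Let $\delta\to0$.
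\end{proof}

\subsection{A Bound on the Network Size Is Necessary}
The accuracy of Algorithm~1 does not depend on $N$, but its parameters do. We now show that this cannot be avoided.

\begin{theorem}\label{thm:size}
Consider class (C) or (Q). Any algorithm that uses a fixed finite alphabet and is run for all $n$ has worst-case error at least $\rho_1$. This holds with no corruption, when the attacker may choose arbitrary perfect matchings subject to Assumption~\ref{as:conn}.
\end{theorem}

The proof first shows that any algorithm with smaller error must obey hidden conservation laws. The attacker then keeps the conserved quantities unevenly distributed forever, using the following lemma.

\begin{lemma}\label{lem:list}
For all $\sigma,\Delta,\gamma>0$ there is an integer $K$ with the following property. Take a list of $n_0+n_1$ real numbers, with $n_0,n_1\ge K$. At any time, let $U$ consist of its $n_1$ largest entries and $V$ of the others. Suppose that initially $\min U-\max V\ge\Delta$. Allow two kinds of moves:
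\begin{itemize}
\item[(a)] choose two entries that are consecutive in sorted order, add $\lambda$ to one and subtract $\lambda$ from the other, where $|\lambda|\ge\sigma$;
\item[(b)] replace the $n_1$th largest entry by any real number.
\end{itemize}
Then $\mean U-\mean V\ge(1-\gamma)\Delta$ after every finite sequence of moves.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:list}.
\end{proof}

\smallskip\noindent\emph{Proof of Theorem~\ref{thm:size}:}
Suppose the worst-case error is $\varepsilon<\rho_1$. Choose a finite $Z\subset\X$ and $\eta\in(0,1)$ with
\begin{equation}\label{eq:contra}
\rad Z-2\eta D>\varepsilon .
\end{equation}
In particular $|Z|\ge2$. All centers below lie in $Z$.

\smallskip\emph{Step 1: populations and bridges.}
A record is \emph{quiet} if $r_k=s_k$ for all large $k$. There are countably many quiet records. A diagonal argument gives an infinite set $\T$ of rounds along which each of them eventually sends a constant letter, its \emph{final letter}. We will repeatedly replace $\T$ by an infinite subset. This does not change final letters.

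The \emph{charge} of a quiet record $\omega$ is the finitely supported vector
\[
\chi(\omega)=\sum_k(e_{k,s_k,r_k}-e_{k,r_k,s_k}),
\]
where the $e_{k,s,r}$ are formal basis vectors. A \emph{population} is a nonempty finite family of quiet records, with repetitions allowed, whose charges sum to zero. It is a \emph{$\Cl$-population} if all its final letters lie in the set $\Cl$.

Two copies of a population form an execution, though not necessarily an admissible one. In round $k$, each record with $s_k=r_k$ is matched with its twin in the other copy. For $s\ne r$, the records with $(s_k,r_k)=(s,r)$ are matched with those with $(s_k,r_k)=(r,s)$. Their numbers agree because the total charge is zero.

A link \emph{carries} $a$ in a round if both its ends send $a$. Suppose that two components of the graph of recurrent links contain links carrying a common letter in infinitely many rounds. We can then \emph{splice} the components. At infinitely many of these rounds, replace the two links $\{i,j\},\{i',j'\}$ by $\{i,i'\},\{j,j'\}$. Space these rounds so that every previously recurrent link appears between any two of them. The two components merge, no record changes, and the same letters are carried in every round.

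A \emph{bridge} for a set $\Cl$ of letters is an admissible execution in which every letter of $\Cl$ is carried in every round of $\T$. Call $\Cl$ \emph{bridged} if it has a bridge or $|\Cl|=1$. This property survives when $\T$ is thinned.

\smallskip\emph{Step 2: a bridged set constrains the centers.}
Let $\Cl$ be bridged. We claim that there is $z_\Cl\in Z$ such that, in every $\Cl$-population, the fraction of records with center $z_\Cl$ is at most $1-\eta$.

Otherwise, for each $z\in Z$ there is a $\Cl$-population $\Pi_z$ in which center $z$ has fraction greater than $1-\eta$. Fix $z$. Run side by side the bridge (when $|\Cl|>1$), two copies of every $\Pi_{z'}$, and $2m$ further copies of $\Pi_z$. Each pair of twins carries its final letter in all late rounds of $\T$. So each pair can be spliced to the bridge or, when $|\Cl|=1$, to the other pairs. The result is admissible, and for large $m$ a fraction at least $1-\eta$ of its agents have center $z$. A fixed record of a fixed $\Pi_{z'}$ occurs for every $z$. This contradicts Lemma~\ref{lem:same} and \eqref{eq:contra}.

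Each echo record is a population by itself, so the claim shows that the whole alphabet is not bridged. Among all infinite subsets of $\T$ and all partitions of the alphabet into bridged sets, choose one with the fewest parts. Call the parts $\Cl_1,\dots,\Cl_J$, and write $z_j=z_{\Cl_j}$. We will build a bridge for the union of two parts, which contradicts this choice.

\smallskip\emph{Step 3: conservation laws.}
Fix $j$. Let $\Omega$ be the set of records that belong to some $\Cl_j$-population. Put $\tau(\omega)=1$ if $\omega$ has center $z_j$, and $\tau(\omega)=0$ otherwise. For $\omega\in\Omega$, the vector $-\chi(\omega)$ is a sum of charges of records in $\Omega$. The convex cone $\mathcal W$ generated by $\chi(\Omega)$ is therefore a linear space. For $w\in\mathcal W$ define
\[
\Psi(w)=\sup\Big\{\sum_\omega\mu_\omega(\tau(\omega)-1+\eta):\sum_\omega\mu_\omega\chi(\omega)=w\Big\},
\]
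where $\mu\ge0$ ranges over finitely supported weights on $\Omega$.

A nonzero rational solution for $w=0$ is a multiple of a $\Cl_j$-population, so its objective is at most $0$ by Step~2. The constraints have integer coefficients, so rational solutions are dense among those with a given finite support. Hence $\Psi(0)=0$. The function $\Psi$ is superadditive and positively homogeneous. It is finite because $\Psi(w)+\Psi(-w)\le0$ and neither term is $-\infty$.

By the Hahn--Banach theorem there is a linear functional $\lambda^j\le-\Psi$ on $\mathcal W$. Extend it linearly to all finitely supported vectors, and put $\lambda^j_k(s,r)=\lambda^j(e_{k,s,r}-e_{k,r,s})$. Define the \emph{$j$-value} of any quiet record to be
\begin{equation}\label{eq:value}
\tau(\omega)+\sum_k\lambda^j_k(s_k,r_k).
\end{equation}
For $\omega\in\Omega$ we have $\Psi(\chi(\omega))\ge\tau(\omega)-1+\eta$. So \emph{every record of a $\Cl_j$-population has $j$-value at most $1-\eta$}. Also, $\lambda^j_k(s,r)=-\lambda^j_k(r,s)$, so an exchange of letters conserves the total $j$-value.

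Let $\gamma=\eta/4$. There are finitely many triples $(j,s,r)$. By thinning $\T$ we can make each triple either \emph{small}, meaning $\sum_{k\in\T}|\lambda^j_k(s,r)|<\infty$, or \emph{large}, meaning $|\lambda^j_k(s,r)|\ge\sigma$ on $\T$, for a common $\sigma>0$. Discard finitely many rounds so that the sums of all small triples total less than $\gamma$.

The \emph{nominal $j$-value} is \eqref{eq:value} with the terms of small triples omitted. For a record with $r_k=s_k$ outside $\T$, it differs from the $j$-value by less than $\gamma$. An exchange in a round of $\T$ transfers nominal $j$-value between two records, in an amount that is zero or at least $\sigma$ in absolute value.

\smallskip\emph{Step 4: the network.}
We define nested blocks, each with a \emph{kind} in $Z$. A level-$0$ block of kind $z$ is one record with center $z$. All level-$j$ blocks will have the same size $S_j$, with $S_0=1$.

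For $j=1,\dots,J$, let $\Delta_j=(1-2\gamma)S_{j-1}$, and take $K_j$ from Lemma~\ref{lem:list} for $\sigma,\Delta_j,\gamma$. Choose an integer $m_j\ge J|Z|K_j/\gamma$. A level-$j$ block of kind $z$ consists of $m_j$ blocks of level $j-1$, its \emph{children}. It has $K_j$ children of each kind other than $z$, and its remaining children have kind $z$. In any block of kind $z$, the fraction of records with center $z$ is at least $(1-\gamma/J)^J\ge1-\gamma$. The network is one level-$J$ block, together with a twin of each record.

The \emph{list} of a level-$j$ block has one entry for each child, namely the child's total nominal $j$-value. Let $n_1$ be the number of children of kind $z_j$, and let $n_0=m_j-n_1$. Both are at least $K_j$. Initially all records are echo records. Then $n_1$ entries are at least $(1-\gamma)S_{j-1}$ and the others are at most $\gamma S_{j-1}$. So every list satisfies the hypothesis of Lemma~\ref{lem:list}.

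The \emph{port} of a level-$0$ block is its record. The port of a higher block is the port of the child that currently has the $n_1$th largest entry in the block's list. Ties are broken arbitrarily.

\smallskip\emph{Step 5: the attack.}
The attacker works in stages, cycling through all divisions of the $S_J$ records into two nonempty sides. Apart from one exchange per stage, every record is matched with its twin. At the start of a stage, the \emph{current records} are those that would result if no further exchange took place. They form a population.

The attacker first waits for a new round of $\T$ in which all current records send their final letters to their twins. We call this round a \emph{checkpoint}.

It then chooses a smallest block that meets both sides, say of level $j$. Each child of this block lies on one side, and both sides occur. Hence two children that are consecutive in the sorted list lie on opposite sides. In the next round of $\T$, the ports of these two children are matched with each other, and so are their twins. This ends the stage.

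The list of the chosen block undergoes move (a) or is unchanged. The list of a lower block containing one of the two ports undergoes move (b). A higher block containing the ports has both in the same child, so its list is unchanged. No other list is affected. Thus the conclusion of Lemma~\ref{lem:list} holds for every list at every stage.

Fix $j$. If the list of a level-$j$ block has mean $\mu$, its largest entry is at least
\[
\mean U\ge\mu+\frac{n_0}{m_j}(1-\gamma)\Delta_j .
\]
Initially $\mu\ge\frac{n_1}{m_j}(1-\gamma)\Delta_j$ for each such block. The sum of $\mu$ over all level-$j$ blocks is conserved. Averaging over these blocks shows that, at every stage, some entry is at least $(1-\gamma)\Delta_j\ge(1-3\gamma)S_{j-1}$. So some current record has nominal $j$-value at least $1-3\gamma$, and hence $j$-value greater than $1-\eta$. By Step~3, the current records do not form a $\Cl_j$-population.

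This holds for every $j$. At each checkpoint, therefore, letters from two different parts are carried. Some fixed letters $a\in\Cl_j$ and $a'\in\Cl_{j'}$, with $j\ne j'$, are both carried at infinitely many checkpoints. Replace $\T$ by these checkpoints.

The execution just built is admissible, because twins are matched infinitely often and every division is crossed infinitely often. Splice it with the bridges of $\Cl_j$ and $\Cl_{j'}$, omitting the bridge of a part that is a single letter. The result is a bridge for $\Cl_j\cup\Cl_{j'}$. This contradicts the minimality of $J$. \hfill$\blacksquare$

\section{Conclusion}\label{sec:end}
We determined what $b$-bit broadcasts can achieve for deterministic anonymous agents, against an attacker who schedules the undirected links and falsifies a bounded number of messages. With any bound on its size, the network can be made essentially as accurate as an optimal $b$-bit quantizer applied to the solution, and a large network can do no better. Without such a bound, communication gives no worst-case gain.

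The main open question is speed. We do not know whether accuracy close to $\rho_{2^b}$ can be reached with a number of state changes polynomial in $N$. Our lower bounds do not cover randomized algorithms, agents that can identify their neighbors, or outages of bounded length.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:dither}}\label{app:dither}
Let $R=6N^3$. For $k=0,\dots,N$ we construct integers $H_k,C_k$ and a $k$-Lipschitz, $C_k$-periodic function $h_k:\mathbb Z\to[0,H_k]$ with $h_k(0)=0$, such that:
\begin{quote}
$(*_k)$ With at most $k$ counters, any $C_k$ increments give $\sum_ih_k(t_i)$ an oscillation greater than $R+N-k$.
\end{quote}
The lemma follows with $h=h_N/(2N)$, $H=H_N$ and $C=C_N$.

Take $h_0=0$, $H_0=0$ and $C_0=1$. Then $(*_0)$ holds vacuously. For $k\ge1$ put
\begin{gather*}
A=4(R+N+NH_{k-1}),\qquad m=4C_{k-1}-1,\\
P=A(m+1)=4AC_{k-1}.
\end{gather*}
Let $g$ be the $P$-periodic sawtooth that rises from $0$ to $A$ with slope $1/m$ on $[0,Am]$ and falls with slope $-1$ on $[Am,P]$. Define
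\[
h_k=h_{k-1}+g,\quad H_k=H_{k-1}+A,\quad C_k=(2k+2)P.
\]
Since $C_{k-1}$ divides $P$, only $(*_k)$ needs proof. Suppose that $C_k$ increments give an oscillation of at most $R+N-k$.

Call a position \emph{falling} if its residue modulo $P$ lies in $[Am,P-1]$. Falling positions form stretches of length $A$, one per period. A counter that is incremented $T_i$ times visits at most $T_i/P+2$ stretches. The total number $\nu$ of visits of counters to stretches therefore satisfies
\[
\nu\le C_k/P+2k=4k+2 .
\]

At most $A\nu$ increments start from a falling position. They cut the other increments into at most $A\nu+1$ runs. An increment in a run is \emph{free} if no counter is at a falling position just before it. Otherwise it is \emph{blocked}. A counter at a falling position stays there until the run ends. So each run consists of free increments followed by blocked ones.

The blocked increments of a run involve at most $k-1$ counters. Suppose there were at least $C_{k-1}$ of them. Over the first $C_{k-1}$, the sum $\sum_ih_{k-1}(t_i)$ would oscillate by more than $R+N-k+1$, by $(*_{k-1})$. Meanwhile $\sum_ig(t_i)$ would oscillate by only $C_{k-1}/m\le1$. This contradicts our supposition. The blocked increments and the increments from falling positions thus number at most
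\[
(A\nu+1)C_{k-1}\le(\nu+1)P/4 .
\]

A run contains free increments only if it is the first run, or if it begins just after a counter leaves a stretch. There are at most $\nu+1$ such runs. If one of them has $l$ free increments, these raise $\sum_ig(t_i)$ by $l/m$ and change $\sum_ih_{k-1}(t_i)$ by at most $NH_{k-1}$. Hence $l/m\le R+N+NH_{k-1}=A/4$, and so $l\le P/4$.

Altogether,
\[
C_k\le(\nu+1)P/2\le(4k+3)P/2<C_k,
\]
a contradiction. This proves $(*_k)$.

Finally, $H_k+R+N\le(4N+1)(H_{k-1}+R+N)$, so $\log H_N=O(N\log N)$. Since $C_k=8(k+1)AC_{k-1}$ and $A\le H_N$, we get $\log C_N=O(N^2\log N)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:list}}\label{app:list}
By scaling, assume $\Delta=1$. Decreasing $\sigma$ and $\gamma$ if necessary, assume $\sigma,\gamma\le1$. Put $\kappa=2/\sigma$ and $K=\lceil4\kappa/\gamma\rceil$. For a list $Y$ of $\nu\ge4\kappa$ numbers, define
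\begin{gather*}
\phi_Y(u)=\sum_{y\in Y}\max(y-u,0),\\
\psi(u)=(1-u)(\nu-2\kappa-\kappa u).
\end{gather*}
Call $Y$ \emph{high} if its sum is at least $\nu-2\kappa$ and $\phi_Y\ge\psi$ on $[0,1]$.

The condition on the sum alone implies $\phi_Y\ge\psi$ on $[-1,0]\cup[1,2]$. Indeed, $\psi\le0$ on $[1,2]$, and on $[-1,0]$ we have
\[
\phi_Y(u)\ge\nu-2\kappa-\nu u=\psi(u)-\kappa u(1+u)\ge\psi(u).
\]
We need three facts.

\smallskip\emph{(i) A list with all entries at least $1$ is high, and raising entries keeps a list high.} This follows from the definition.

\smallskip\emph{(ii) Move (a) within a high list keeps it high.} The sum is unchanged. Let $x\le y$ be the two entries, and let $Y'$ be the new list. If the new entries do not lie in $(x,y)$, then $\phi_{Y'}\ge\phi_Y$ by convexity. Otherwise $y-x>\sigma$, and $\phi_{Y'}=\phi_Y$ outside $(x,y)$.

In that case, take $u\in[0,1]\cap(x,y)$. Put $x'=\max(x,-1)$, $y'=\min(y,2)$ and $\pi=(u-x')(y'-u)$. Then $y'-x'\ge\sigma$, and $\phi_{Y'}\ge\psi$ at both $x'$ and $y'$. The parabola $\psi$ has leading coefficient $\kappa$. So the chord of $\phi_{Y'}$ over $[x',y']$ has height at least $\psi(u)+\kappa\pi$ at $u$.

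At most two entries of $Y'$ lie in $(x',y')$. The term of $\phi_{Y'}$ belonging to each of them lies below its own chord at $u$ by at most $\pi/(y'-x')$. All other terms are affine on $[x',y']$. Therefore
\[
\phi_{Y'}(u)\ge\psi(u)+\kappa\pi-2\pi/\sigma=\psi(u).
\]

\smallskip\emph{(iii) Lowering the smallest entry of a high list to a nonnegative value keeps it high.} Let $y$ be the old smallest entry, let $Y'$ be the new list, and put $y'=\min(y,1)$. On $[y',1]$ we still have $\phi_{Y'}\ge\psi$. For $0\le u<y'$, the $\nu-1$ other entries give
\[
\phi_{Y'}(u)\ge\phi_{Y'}(y')+(\nu-1)(y'-u)\ge\psi(u),
\]
because $\psi'\ge-\nu+\kappa\ge-(\nu-1)$ on $[0,1]$. All entries of $Y'$ are nonnegative, so their sum is $\phi_{Y'}(0)\ge\nu-2\kappa$.

\smallskip
We now maintain the following invariant: \emph{for some $t\in\R$, the lists $U-t$ and $t+1-V$ are both high.} It holds initially with $t=\max V$. It implies
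\[
\mean U-\mean V\ge1-\frac{2\kappa}{n_1}-\frac{2\kappa}{n_0}\ge1-\gamma .
\]

By (i), raising entries of $U$ or lowering entries of $V$ preserves the invariant. So does lowering $\min U$ to any value at least $\max V$. To see this, first replace $t$ by $\max V$ if $t>\max V$, which keeps both lists high by (i). Then apply (iii). By symmetry, raising $\max V$ to any value at most $\min U$ also preserves the invariant.

Move (b) is a combination of these operations. In particular, to take $\min U$ below $\max V$, first lower it to $\max V$ and then lower the equal entry of $V$. Move (a) applied to $\max V$ and $\min U$ is also such a combination, since it moves the two values either apart or closer together.

Finally, move (a) within $U$ or within $V$ keeps both lists high by (ii). Reassigning the $n_1$ largest entries to $U$ afterwards only raises entries of $U$ and lowers entries of $V$. Thus every move preserves the invariant. \hfill$\blacksquare$

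\end{document}
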